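# On the Complexity of Stationary Optimization Algorithms That Know the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary algorithms which store $p$ points and whose coefficients may be tuned, at no cost, to the quadratic being minimized. Arjevani, Shalev-Shwartz and Shamir proved that with a diagonal inversion matrix such algorithms need on the order of $\kappa^{1/p}\ln(1/\epsilon)$ iterations, where $\kappa$ is the condition number. Suppose that an iteration applies polynomials of degree $m$ in the diagonally preconditioned Hessian. We show that in dimension $d>m$ the exponent $1/p$ can be replaced by $\frac12-\frac{\lceil p/2\rceil-1}{4(d-m)}$. This is optimal for even $p\le 2(d-m)+2$. For linear coefficient matrices we determine the optimal exponent for every $p$ and $d$. The lower bounds extend to semialgebraic families of positive definite preconditioners with $o(d^2)$ parameters. Lastly, for linear coefficient matrices and unlimited memory, we prove that dimension $\Theta(\ln^2\kappa)$ is necessary and sufficient for a single, fully known quadratic to require $\Omega(\sqrt\kappa\ln(1/\epsilon))$ iterations.

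**Keywords:** Smooth and Strongly Convex Optimization, Lower Bounds, Heavy Ball Method, Preconditioning, Stable Polynomials

## 1. Introduction

A basic task in optimization is to solve
$$\min_{\mathbf x\in\mathbb R^d}f(\mathbf x)$$
where $f$ is $L$-smooth and $\mu$-strongly convex. Its difficulty is measured by the condition number $\kappa=L/\mu$. In the black box model, on the order of $\sqrt\kappa\ln(1/\epsilon)$ gradient evaluations are needed to reach accuracy $\epsilon$ (Nemirovsky and Yudin, 1983; see Drori and Taylor, 2022, for the exact rate). This bound requires the dimension to grow with the number of iterations, so it does not describe the asymptotic rate on a problem of fixed size.

To treat fixed dimension, Arjevani et al. (2015) introduced *$p$-stationary canonical linear iterative* algorithms ($p$-SCLIs). On a quadratic with Hessian $A$, a $p$-SCLI repeatedly applies one affine map to its last $p$ iterates, and this map may depend on $A$ in any way. Their main result (Theorem 8) states that a consistent $p$-SCLI with a diagonal inversion matrix needs
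$$\tilde\Omega\big(\kappa^{1/p}\ln(1/\epsilon)\big)\tag{1}$$
iterations on some quadratic. They attained (1) by an impractical algorithm built from the spectral decomposition of $A$. They conjectured that $\sqrt\kappa$ is the truth when the update is linear in $A$, and they expected their approach to extend to block-diagonal inversion matrices.

Later lower bounds reach $\sqrt\kappa$ by withholding information from the algorithm. Arjevani and Shamir (2016) prove such a bound in every dimension for *oblivious* algorithms, whose coefficients depend only on $\mu$, $L$ and time. Related results for stationary algorithms are due to Sarlette (2014) and Ugrinovskii et al. (2023). In these arguments the hard eigenvalue is chosen after the coefficients, so they do not apply to an algorithm tuned to $A$.

Tuning does help. Cyclic step sizes can exploit gaps in the spectrum (Goujaud et al., 2022), and $d$ gradient steps with the reciprocal eigenvalues as step sizes find the minimizer exactly. For tuned stationary methods that use only the latest gradient, Yi et al. (2021) show that $p=3$ never beats the Heavy Ball method, whereas $p=4$ does on a spectrum with two points. To our knowledge, (1) has remained the best lower bound for tuned algorithms with general $p$.

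In this paper the algorithm keeps full knowledge of $A$, and we account for the work done in an iteration. We measure this work by the *degree* $m$ of the update as a polynomial in the preconditioned Hessian. The proof of (1) examines one coefficient of the characteristic polynomial at two eigenvalues. We follow all the coefficients across a geometric progression of eigenvalues. It turns out that every gap of the progression on which the algorithm outperforms the Heavy Ball method consumes memory of its own.

Our contributions are as follows.

- We prove a lower bound with exponent $\frac12-\frac{\lceil p/2\rceil-1}{4(d-m)}$ (Theorem 6). The theorem contains (1), up to a constant factor, as the case $m=d-1$. It gives a strictly larger exponent whenever $p\ge3$ and $m\le d-2$.
- We extend this bound, and (1) itself, to block-diagonal, sparse and other positive definite preconditioners with few parameters (Theorem 7).
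- For linear coefficient matrices, we exhibit one quadratic in dimension $O(\ln^2\kappa)$ on which the $\sqrt\kappa$ bound holds for all $p$. No smaller order of dimension suffices (Theorem 8).
- We construct algorithms which match Theorem 6 for $m=1$ and all $p,d$, and for every $m$ when $p$ is even and $p\le2(d-m)+2$ (Theorem 10).

### 1.1 Notation

We write $\mathcal S^d([\mu,L])$ for the real symmetric $d\times d$ matrices with spectrum in $[\mu,L]$, and $f_{A,\mathbf b}(\mathbf x)=\frac12\mathbf x^\top A\mathbf x+\mathbf b^\top\mathbf x$. The eigenvalues of a matrix with real spectrum are $\lambda_1\ge\dots\ge\lambda_d$.

For integers $n,q\ge1$ let
$$\gamma_n(q)=\min\Big\{\frac1n\sum_{i=1}^n\frac1{k_i}\ :\ k_i\in\{1,2,\dots\},\ \sum_{i=1}^n(k_i-1)\le q-1\Big\}.$$
The minimum is attained by nearly equal $k_i$ with $\sum(k_i-1)=q-1$. In particular $\gamma_n(q)\ge1/q$, and $\gamma_n(q)=1-\frac{q-1}{2n}$ for $q\le n+1$. Our two exponents are
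$$\alpha(p,n)=\min\Big\{\gamma_n(p),\ \tfrac12\gamma_n(\lfloor p/2\rfloor)\Big\},$$
$$\beta(p,n)=\max\Big\{\frac1p,\ \ \frac12-\frac{\lceil p/2\rceil-1}{4n},\ \ \frac{n+1}{4(n+\lceil p/2\rceil-1)}\Big\},$$
with the convention $\alpha(1,n)=1$.

## 2. Framework

We begin with an example in which one additional eigenvalue changes the exponent. We then recall the $p$-SCLI model, define the degree, and compute it for common algorithms.

### 2.1 Case Study: Three Eigenvalues

Let $A=\operatorname{Diag}(1,R,R^2)$, so that $\kappa=R^2$. Consider a method that combines its last three iterates and gradients with fixed scalar weights, chosen with knowledge of $A$. Along an eigenvector with eigenvalue $\eta$, the error obeys a recurrence whose characteristic polynomial, evaluated at $1+w$, has the form
$$w^3+a_2(\eta)w^2+a_1(\eta)w+\nu\eta$$
with $a_1,a_2$ affine. If the method converges at rate $1-\delta$, then at each eigenvalue the roots satisfy $\operatorname{Re}w\le-\delta$ and $|w|\le2$. The two extreme eigenvalues give
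$$\delta^3\le\nu\le 8/R^2,\quad a_1(1)\le3\nu/\delta,\quad a_2(1)\le3\nu/\delta^2,\quad a_1(R^2)\le12,\quad a_2(R^2)\le6 .$$
The bounds on $\nu$ alone yield $1/\delta\ge\kappa^{1/3}/2$, as in (1).

Now use the middle eigenvalue. Since $a_j$ is affine and positive on $[1,R^2]$, we have $a_j(R)\le a_j(1)+a_j(R^2)/R$. The Routh–Hurwitz criterion requires $\nu R<a_1(R)a_2(R)$. Hence
$$1<\frac1{\nu R}\Big(\frac{3\nu}\delta+\frac{12}R\Big)\Big(\frac{3\nu}{\delta^2}+\frac6R\Big)\le\frac{54}{(\delta R)^2}+\frac{144}{(\delta R)^3},$$
and therefore $1/\delta>\sqrt\kappa/9$.

### 2.2 Definitions

Following Arjevani et al. (2015), a $p$-SCLI applied to $f_{A,\mathbf b}$ starts from arbitrary points $\mathbf x^0,\dots,\mathbf x^{p-1}$ and iterates
$$\mathbf x^k=\sum_{j=0}^{p-1}C_j(A)\mathbf x^{k-p+j}+N(A)\mathbf b .$$
The number $p$ is the *lifting factor*, the $C_j$ are the *coefficient matrices*, and $N$ is the *inversion matrix*. These matrices may be random, drawn independently at each step. The expectations $\mathbb EC_j(A)$ are assumed to be triangular in a common real basis.

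Put $\mathcal L(z,A)=z^pI-\sum_jz^j\,\mathbb EC_j(A)$, and let $\rho$ be the largest modulus of a root of $\det\mathcal L(z,A)$. The algorithm is *consistent* at $A$ if $\mathbb E\mathbf x^k$ tends to the minimizer for every $\mathbf b$ and every initialization. By Theorem 5 of that paper, consistency is equivalent to
$$\mathcal L(1,A)=-\mathbb EN(A)\,A\qquad\text{and}\qquad\rho<1.\tag2$$
By its Theorem 4, the iteration complexity from the worst initialization is $\tilde\Omega(\frac\rho{1-\rho}\ln\frac1\epsilon)$ and $\tilde O(\frac1{1-\rho}\ln\frac1\epsilon)$. We therefore state all results as bounds on $\rho$.

**Definition 1 (Degree).** A real polynomial $\ell(z,\eta)$ is *$(p,m)$-admissible* if it is monic of degree $p$ in $z$, has degree at most $m$ in $\eta$, and satisfies $\ell(1,0)=0$. A $p$-SCLI has *degree $m$ at $A$*, with *preconditioner* $P\succ0$, if for some such polynomial
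$$\det\mathcal L(z,A)=\prod_{i=1}^d\ell\big(z,\lambda_i(PA)\big).$$

Both $\ell$ and $P$ may depend on $A$ arbitrarily.

### 2.3 Degrees of Some Common Algorithms

**Momentum methods** of the form
$$\mathbf x^k=\sum_{j=0}^{p-1}\Big(\phi_j\mathbf x^{k-p+j}+\chi_jP\nabla f(\mathbf x^{k-p+j})\Big),\qquad\sum_j\phi_j=1,$$
have degree one, with $\ell=z^p-\sum_j(\phi_j+\chi_j\eta)z^j$. They include Gradient Descent, the Heavy Ball method, Accelerated Gradient Descent, Jacobi's method and, in expectation, Stochastic Coordinate Descent. The case $P=I$ is that of *linear coefficient matrices*.

**Polynomial methods** have $C_j=c_j(PA)$ and $N=-s(PA)P$, where $\deg c_j\le m$ and $\eta s(\eta)=1-\sum_jc_j(\eta)$. They have degree $m$. By Horner's rule, an iteration costs $m$ multiplications by $A$.

**Cyclic methods** are momentum methods whose weights $\phi_j,\chi_j$ have period $m$. Along an eigenvector of $PA$, one period acts as a product of $m$ companion matrices. Every minor of each factor is affine in $\eta$, and each factor fixes the all-ones vector at $\eta=0$. By the Cauchy–Binet formula, the characteristic polynomial of the product is $(p,m)$-admissible. Our lower bounds use only $\ell$, so they apply to the contraction factor per period.

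**Arbitrary consistent $p$-SCLIs with a diagonal inversion matrix** have degree $d-1$ with $P=-\mathbb EN(A)$, provided that $d\ge2$ and $PA$ has distinct eigenvalues. Indeed, triangularization gives $\det\mathcal L=\prod_i\ell_i(z)$ with real monic factors. By (2) they can be ordered so that $\lambda_i(PA)=\ell_i(1)>0$, which forces $P\succ0$. Lagrange interpolation gives $\ell$ of degree at most $d-1$ in $\eta$ with $\ell(z,\lambda_i(PA))=\ell_i(z)$. It is monic in $z$ and satisfies $\ell(1,\eta)=\eta$.

## 3. Deriving Bounds for Algorithms of Bounded Degree

This section concerns polynomials only. Fix a $(p,m)$-admissible $\ell$ and expand
$$\ell(1+w,\eta)=\sum_{j=0}^pa_j(\eta)w^j,\qquad\deg a_j\le m,\quad a_0(0)=0,\quad a_p=1 .$$
We first describe these coefficients at one eigenvalue, then compare them across a gap between eigenvalues, and finally combine the two.

### 3.1 Coefficients at One Eigenvalue

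**Lemma 2.** *Suppose all roots of $\ell(\cdot,\sigma)$ have modulus at most $1-\delta$, where $\delta>0$. Then $a_j(\sigma)>0$ for all $j$, and the ratios $r_j=a_{j-1}/a_j$ satisfy*
$$\delta/p\le r_j(\sigma)\le2p\quad(1\le j\le p),\qquad r_j(\sigma)\le r_{j+2}(\sigma)\quad(1\le j\le p-2).$$

The proof is in Section A.1. The ratios are monotone only in steps of two, and this is the origin of the exponent $1/2$.

### 3.2 Coefficients Across a Gap

**Definition 3.** Let $R\ge30$. Positive numbers $\sigma_0<\dots<\sigma_{n+m-1}$ are *$(R,n,m)$-spread* if $\sigma_i\ge R\sigma_{i-1}$ for $1\le i\le n$ and $\sigma_i\ge4\sigma_{i-1}$ for $i>n$. A polynomial is *active at $i$* if it has a complex root of modulus at most $2\sigma_i$.

An inactive polynomial is nearly constant up to $\sigma_i$. An active one can postpone its growth by placing roots near the following points, but it then grows faster. The next lemma, proved in Section A.2, makes this precise.

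**Lemma 4.** *Let $a$ be a real polynomial of degree at most $m$ which is positive on an $(R,n,m)$-spread sequence.*

1. *If $i<i'$ and $a$ is not active at $i'$, then $a(\sigma_{i'})\le2^ma(\sigma_i)$.*
2. *If $a$ is active at $i<n$, then there is $i'\in\{i+1,\dots,i+m\}$ such that, with $t=\min\{i',n\}-i$,*
$$a(\sigma_{i'})\ge15^{-m}R^{t(t+1)/2}a(\sigma_i).$$
3. *If $a(0)=0$, then $a(\sigma_{i'})\ge5^{-m}R^na(\sigma_0)$ for some $i'$.*

### 3.3 The General Case

**Proposition 5.** *Suppose all roots of $\ell(\cdot,\sigma_i)$ have modulus at most $1-\delta<1$ at every point of an $(R,n,m)$-spread sequence. Then, for some $c=c(p,n,m)>0$,*
$$1/\delta\ge cR^{n\beta(p,n)}.$$
*If $m=1$, then also $1/\delta\ge cR^{n\alpha(p,n)}$.*

**Proof.** We prove the first bound here and the second in Section A.3. Since $\delta^p\le a_0(\sigma_i)\le2^p$, part 3 of Lemma 4 gives the term $1/p$ of $\beta$.

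For the other two terms we may assume $p=2q$, multiplying $\ell$ by $z$ if $p$ is odd. Put $b_j=a_{2j}$ and $u_j=b_{j-1}/b_j=r_{2j-1}r_{2j}$. By Lemma 2, at every $\sigma_i$,
$$(\delta/p)^2\le u_1\le\dots\le u_q\le4p^2.\tag3$$
Let $J(i)$ be the least $j$ for which $b_j$ is not active at $i$. Since $b_0(0)=0$ and $b_q=1$, we have $1\le J(i)\le q$. Also, $J(i)$ is nondecreasing in $i$. Define the potential $U(i)=u_{J(i)}(\sigma_i)$.

Given $i<n$, apply part 2 of Lemma 4 to $b_{J(i)-1}$ to obtain $i'$ and $t$. Put $k=J(i')-J(i)+1$. The quotient
$$b_{J(i)-1}/b_{J(i')}=u_{J(i)}\cdots u_{J(i')}$$
has $k$ factors. By (3), it is at least $U(i)^k$ at $\sigma_i$ and at most $U(i')^k$ at $\sigma_{i'}$. Part 1 of Lemma 4 applies to its denominator. Hence
$$U(i')\ge30^{-m}R^{t(t+1)/(2k)}\,U(i).$$

Start at $i=0$ and repeat this step until the index is at least $n$. There are at most $n$ steps, and their parameters satisfy $\sum t=n$ and $\sum(k-1)\le q-1$. By (3),
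$$(2p^2/\delta)^2\ge30^{-mn}R^E,\qquad E=\sum\frac{t(t+1)}{2k}.$$
Integers satisfy $(k-t)(k-t-1)\ge0$, which is equivalent to $\frac{t(t+1)}{2k}\ge t-\frac{k-1}2$. Thus $E\ge n-\frac{q-1}2$, and this gives the second term of $\beta$. The third follows from the Cauchy–Schwarz inequality:
$$2E\,(n+q-1)\ge2E\sum k\ge\Big(\sum\sqrt{t(t+1)}\Big)^2\ge n^2+n.\qquad\blacksquare$$

## 4. Lower Bounds

To apply Proposition 5, we need a matrix whose spectrum stays spread under every permitted preconditioner.

### 4.1 Diagonal Preconditioners

Choose $U\in SO(d)$ all of whose minors are nonzero. This is possible because each minor is an analytic function on the connected manifold $SO(d)$, and it is nonzero at some signed permutation matrix.

Let $A=UDU^\top$, where $D$ and $P$ are positive diagonal matrices. By the Cauchy–Binet formula, the $k$-th elementary symmetric function of the eigenvalues of $PA$ equals
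$$\sum_{|I|=|K|=k}(\det U_{I,K})^2\prod_{i\in I}P_{ii}\prod_{j\in K}D_{jj}.$$
Both this sum and the symmetric function are comparable to their largest terms. Thus $\prod_{i\le k}\lambda_i(PA)$ and $\prod_{i\le k}\lambda_i(P)\lambda_i(A)$ agree up to factors depending only on $U$. Dividing the estimates for consecutive $k$, we find $C=C(d)\ge1$ such that
$$C^{-1}\lambda_k(P)\lambda_k(A)\le\lambda_k(PA)\le C\lambda_k(P)\lambda_k(A).$$
Consequently, no positive diagonal $P$ reduces a ratio of consecutive eigenvalues by more than a factor of $C^2$.

Let $n=d-m$. Let the eigenvalues of $A$ increase from $\mu$ to $L$, with $n$ ratios equal to $C^2R$ followed by $m-1$ ratios equal to $4C^2$. Then $R^n$ is a constant multiple of $\kappa$. If $R\ge30$, the spectrum of $PA$ is $(R,n,m)$-spread for every positive diagonal $P$, and Proposition 5 applies with $\delta=1-\rho$. Otherwise $\kappa$ is bounded in terms of $d$, and the trivial bound $1/(1-\rho)\ge1$ suffices for any $A$. We have proved our main result.

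**Theorem 6.** *Let $p\ge1$, $1\le m<d$ and $n=d-m$. There is $c=c(p,d)>0$ with the following property. For all $0<\mu<L$ there is $A\in\mathcal S^d([\mu,L])$ such that every $p$-SCLI which is consistent and of degree $m$ at $A$, with a diagonal preconditioner, satisfies*
$$\frac1{1-\rho}\ \ge\ c\,\kappa^{\beta(p,n)}\ \ge\ c\,\kappa^{\frac12-\frac{\lceil p/2\rceil-1}{4n}}.$$
*If $m=1$, it also satisfies $1/(1-\rho)\ge c\,\kappa^{\alpha(p,n)}$.*

For large $\kappa$, the matrix $PA$ above always has distinct eigenvalues. By Section 2.3, the case $m=d-1$ therefore covers every consistent $p$-SCLI with a diagonal inversion matrix. It recovers (1), though without the explicit constant of the original proof.

If $n\ge2$ and $p\ge3$, then $\beta(p,n)>1/p$. The second term of $\beta$ shows this for $p\le6$, and the third for $p\ge7$. Knowing the spectral decomposition is thus not enough to attain (1): the degree must also be at least $d-1$.

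### 4.2 Preconditioners with Few Parameters

Diagonal structure can be replaced by a count of parameters. The following theorem is proved in Section A.4.

**Theorem 7.** *Let $\mathcal P$ be a semialgebraic set of positive definite $d\times d$ matrices, of dimension $s$. Suppose that $g=\lfloor d/(2\lfloor\sqrt s\rfloor+1)\rfloor\ge2$. The following hold with constants $c>0$ depending on $p$ and $\mathcal P$.*

1. *For $1\le m<g$, Theorem 6 holds for preconditioners in $\mathcal P$, with $n=g-m$.*
2. *For all $0<\mu<L$ there is $A\in\mathcal S^d([\mu,L])$ such that every $p$-SCLI which is consistent at $A$ and has $-\mathbb EN(A)\in\mathcal P$ satisfies $1/(1-\rho)\ge c\,\kappa^{1/p}$, whatever its coefficient matrices.*

For fixed $p$ and $m$, the exponent in part 1 tends to $1/2$ as $d\to\infty$ whenever $s=o(d^2)$. Examples are block-diagonal matrices with blocks of size $o(d)$, matrices with $o(d^2)$ nonzero entries in freely chosen positions, diagonal matrices plus a term of rank $o(d)$, and the inverses of all these.

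### 4.3 Arbitrary Lifting Factor

The preceding bounds weaken as $p$ grows. For linear coefficient matrices, a modest dimension removes the dependence on $p$ altogether. Recall that the Heavy Ball method has $\frac{1+\rho}{1-\rho}=\sqrt\kappa$.

**Theorem 8.** *There are absolute constants $C,c>0$ such that the following hold for $\kappa\ge3$.*

1. *Let $0<\tau\le\frac12$ and $d\ge C\tau^{-1}\ln\kappa\,\ln(\kappa/\tau)$. There is $A\in\mathcal S^d([\mu,L])$ such that, for every $p$, every $p$-SCLI which is consistent and of degree one at $A$, with $P=I$, satisfies*
$$\frac{1+\rho}{1-\rho}\ge(1-\tau)\sqrt\kappa .$$
2. *For every $d$ and every $A\in\mathcal S^d([\mu,L])$ there are $p$ and a $p$-SCLI with linear coefficient matrices, consistent at $A$, such that*
$$\frac{1+\rho}{1-\rho}\le\sqrt\kappa\,\exp\Big(-\frac{c\ln^2\kappa}{d+\ln\kappa}\Big).$$

The proof is in Section A.5. It regards convergence at several eigenvalues as the omission of values by an analytic function. This viewpoint comes from robust and simultaneous stabilization (Tannenbaum, 1980; Blondel et al., 1994). What we add are the estimates that locate the threshold at $d=\Theta(\ln^2\kappa)$.

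### 4.4 Are These Bounds Tight?

In Section 5 we attain the exponent $\alpha(p,d-m)$ on every quadratic. Theorem 6 is therefore tight, up to a factor independent of $\kappa$, in the following cases.

**Degree one.** The optimal exponent is $\alpha(p,d-1)$ for all $p\ge1$ and $d\ge2$. Some values are listed below. The first row is (1).

| | $p=2$ | $p=3$ | $p=4$ | $p=5$ | $p=6$ |
|---|---|---|---|---|---|
| $d=2$ | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 |
| $d=3$ | 1/2 | 1/2 | 3/8 | 1/3 | 1/4 |
| $d=4$ | 1/2 | 1/2 | 5/12 | 5/12 | 1/3 |
| $d=11$ | 1/2 | 1/2 | 19/40 | 19/40 | 9/20 |

**Any degree, with even $p\le2(d-m)+2$.** The optimal exponent is $\frac12\gamma_{d-m}(p/2)=\frac12-\frac{p-2}{8(d-m)}$.

**Degree $d-1$.** Both exponents equal $1/p$.

In the remaining cases we know only that the optimal exponent lies between $\beta$ and $\alpha$. We also leave open whether Theorem 8 extends to diagonal preconditioners or to higher degree.

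## 5. Upper Bounds

Our algorithms are built in two stages. We first replace each eigenvalue by $q$ auxiliary eigenvalues whose overall condition number is smaller. We then apply Gradient Descent or the Heavy Ball method (Polyak, 1964) to the auxiliary eigenvalues. The first stage is the next lemma, proved in Section A.6.

**Lemma 9.** *Let $\mu\le\sigma_0\le\dots\le\sigma_{d-1}\le L$, let $1\le m<d$ and $q\ge1$, and put $K=(3m+3)^{2q}\kappa^{\gamma_{d-m}(q)}$. There is a real polynomial $B(u,\eta)$, monic of degree $q$ in $u$ and of degree at most $m$ in $\eta$, such that $B(0,\eta)$ is a constant multiple of $\eta$ and all roots of each $B(\cdot,\sigma_i)$ lie in $[-1,-1/K]$.*

Apply the lemma to the eigenvalues of $A$. With $q=p$, take
$$\ell(z,\eta)=B(z-1,\eta).$$
Its roots at each eigenvalue lie in $[0,1-1/K]$.

With $q=\lfloor p/2\rfloor\ge1$, put $r=\frac{\sqrt K-1}{\sqrt K+1}$ and $h=(1+r)^2$, and take
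$$\ell(z,\eta)=z^{p-2q}(hz)^q\,B\Big(\frac{(z-1)(z-r^2)}{hz},\,\eta\Big).$$
A root $-\theta$ of $B(\cdot,\sigma_i)$ contributes the factor $z^2-(1+r^2-h\theta)z+r^2$. Since $(1-r)^2\le h\theta\le(1+r)^2$, both roots of this factor have modulus $r$.

In both cases $\ell=z^p-\sum_{j<p}c_j(\eta)z^j$ with $\deg c_j\le m$, and $\ell(1,\eta)=\nu\eta$ for a constant $\nu$. The matrices $C_j=c_j(A)$ and $N=-\nu I$ then satisfy (2). Taking the better construction proves the following.

**Theorem 10.** *Let $p\ge1$ and $1\le m<d$. For every $A\in\mathcal S^d([\mu,L])$ there is a deterministic $p$-SCLI, consistent at $A$, whose inversion matrix is scalar, whose coefficient matrices are polynomials of degree at most $m$ in $A$, and for which*
$$\frac1{1-\rho}\le(3m+3)^{2p}\,\kappa^{\alpha(p,d-m)} .$$

These algorithms need the eigenvalues of $A$. Their purpose is to show that the lower bounds are sharp.

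## Appendix A. Proofs

### A.1 Proof of Lemma 2

Consider a real polynomial of degree $p$ with positive leading coefficient and all roots in $\operatorname{Re}w\le-t<0$. Factoring it over the reals shows that it is a nonnegative combination of the powers $(w+t)^k$, $k\le p$. Since $\binom kj\le p\binom k{j-1}$, its coefficients are positive, and each is at least $t/p$ times the next higher one.

The roots of $\sum_ja_j(\sigma)w^j$ satisfy $|1+w|\le1-\delta$. Hence $\operatorname{Re}w\le-\delta$ and $\operatorname{Re}(1/w)\le-\frac12$. Applying the observation to this polynomial and to its reversal gives $\delta/p\le r_j\le2p$.

If a real monic polynomial has all its roots in the open left half-plane, then all minors of its Hurwitz matrix are nonnegative (Asner, 1970). The quantities $a_ja_{j+1}-a_{j-1}a_{j+2}$ are among the $2\times2$ minors, so $r_j\le r_{j+2}$. $\blacksquare$

### A.2 Proof of Lemma 4

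For $i<i'$, the ratio $a(\sigma_{i'})/a(\sigma_i)$ is the product, over the roots $\zeta$ of $a$, of
$$F(\zeta)=\frac{|\sigma_{i'}-\zeta|}{|\sigma_i-\zeta|}.$$
In part 1 every root has $|\zeta|>2\sigma_{i'}\ge8\sigma_i$, so $F(\zeta)\le\frac{3/2}{7/8}<2$.

For the other parts, consider the disjoint discs $D_l=\{\zeta:|\zeta-\sigma_l|<\sigma_l/2\}$. If $\zeta\notin D_{i'}$, then $\sigma_{i'}+|\zeta|\le5|\sigma_{i'}-\zeta|$, and so
$$F(\zeta)\ge\frac15\cdot\frac{\sigma_{i'}+|\zeta|}{\sigma_i+|\zeta|}\ge\frac15 .\tag4$$

In part 2, a root $\zeta_i$ with $|\zeta_i|\le2\sigma_i$ lies in none of the $m$ discs $D_{i+1},\dots,D_{i+m}$. One of these discs is therefore free of roots. Let $D_{i'}$ be the first, and choose a root $\zeta_l\in D_l$ for each $i<l<i'$. Since $|\zeta_l|\le2\sigma_l$, (4) gives $F(\zeta_l)\ge\sigma_{i'}/(15\sigma_l)$ for $i\le l<i'$. Applying (4) to the remaining roots as well, we get
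$$\frac{a(\sigma_{i'})}{a(\sigma_i)}\ge15^{-m}\prod_{l=i}^{i'-1}\frac{\sigma_{i'}}{\sigma_l}\ge15^{-m}R^{1+2+\dots+t}.$$

In part 3, one of the $m$ discs $D_n,\dots,D_{n+m-1}$, say $D_{i'}$, is free of roots. Take $i=0$. Then $F(0)\ge R^n$, and (4) bounds the other factors. $\blacksquare$

### A.3 Proof of Proposition 5 for Degree One

Here we use all the coefficients. Add the polynomial $a_{-1}=(\delta/p)a_0$, so that $r_0=\delta/p$ and the inequalities of Lemma 2 extend to $j=0$.

For $0\le i\le n$, let $J_i$ be the least $j$ for which $a_j$ is not active at $i$. Then $1\le J_0\le\dots\le J_n\le p$. Define
$$x_i=\ln\frac{r_{J_i}(\sigma_i)}{r_{J_{i-1}}(\sigma_{i-1})},\qquad y_i=\ln\frac{r_{J_i-1}(\sigma_i)}{r_{J_{i-1}-1}(\sigma_{i-1})},\qquad k_i=1+\Big\lfloor\frac{J_i-J_{i-1}}2\Big\rfloor .$$
Put $G=\ln(R/30)\ge0$, $T=\ln(2p^2/\delta)$ and $S=\sum_i1/k_i$. The sums $\sum x_i$ and $\sum y_i$ telescope, so each is at most $T$. It suffices to prove $T\ge Gn\,\alpha(p,n)$.

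Fix $i$, and write $J=J_{i-1}$ and $J'=J_i$. Both $a_{J-1}$ and $a_{J-2}$ are active at $i-1$. By Lemma 4 with $m=1$, both products
$$r_J\cdots r_{J'}=a_{J-1}/a_{J'}\qquad\text{and}\qquad r_{J-1}\cdots r_{J'}=a_{J-2}/a_{J'}$$
grow by a factor of at least $e^G$ from $\sigma_{i-1}$ to $\sigma_i$. At $\sigma_{i-1}$, bound each factor from below by $r_J$ or $r_{J-1}$, whichever has an index of the same parity. At $\sigma_i$, bound it from above by $r_{J'}$ or $r_{J'-1}$ in the same way.

One of the two products has exactly $k_i$ factors of each parity. Hence
$$k_i(x_i+y_i)\ge G.\tag5$$
If $J'-J$ is even, the first product also gives
$$k_ix_i+(k_i-1)y_i\ge G.\tag6$$

Suppose first that $\sum(k_i-1)\le\lfloor p/2\rfloor-1$. Then (5) gives $2T\ge GS\ge Gn\gamma_n(\lfloor p/2\rfloor)$, as required.

Otherwise, since $J_n-J_0\le p-1$, the number $p$ is odd, every $J_i-J_{i-1}$ is even, and $\sum(k_i-1)=(p-1)/2$. Let $k=\max_ik_i$. As $1-1/k$ lies between $1-1/k_i$ and $1$, a convex combination of (5) and (6) gives $x_i+(1-1/k)y_i\ge G/k_i$. Summing over $i$,
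$$T\ge\frac k{2k-1}\,GS .$$

If all $k_i$ equal $k$, then $T\ge Gn/(2k-1)\ge Gn\gamma_n(p)$, because $n(2k-2)=p-1$.

If they are not all equal, then $k\ge2$ and $S\ge\frac1k+\frac1{k-1}=\frac{2k-1}{k(k-1)}$. Therefore
$$\frac{kS}{2k-1}=\frac S2+\frac S{2(2k-1)}\ge\frac12\Big(S-\frac1k+\frac1{k-1}\Big)\ge\frac n2\,\gamma_n\Big(\frac{p-1}2\Big).$$
The last step holds because lowering one maximal $k_i$ by one produces a feasible sequence for $\gamma_n(\frac{p-1}2)$. $\blacksquare$

### A.4 Proof of Theorem 7

Let $t=\lfloor\sqrt s\rfloor$. We claim that there are $U\in SO(d)$ and $C\ge1$ such that
$$C^{-1}\lambda_{k+t}(P)\lambda_{k+t}(A)\le\lambda_k(PA)\le C\lambda_{k-t}(P)\lambda_{k-t}(A),\qquad t<k\le d-t,\tag7$$
for all $P\in\mathcal P$ and all $A=UDU^\top$, where $D$ is diagonal with positive nonincreasing entries.

The proof is a general position argument. We use standard properties of semialgebraic sets (van den Dries, 1998): they admit semialgebraic selections, images and closures do not increase dimension, and the dimension of a set is at most that of its projection plus the largest dimension of a fiber.

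Fix $k$ and put $h=k+t$. For each $P$, select semialgebraically a subspace $V(P)$ spanned by eigenvectors for its $h$ largest eigenvalues. The closure $\mathcal V$ of the set of selected subspaces in the Grassmannian is compact and has dimension at most $s$. Let $W$ be the span of the first $h$ columns of $U$.

For fixed $V$, the set of $U$ with $\dim(V\cap W^\perp)\ge t+1$ is empty or has codimension $(t+1)^2>s$. The union of these sets over $V\in\mathcal V$ therefore has positive codimension. For $U$ outside this union, the product of orthogonal projections $\Pi_V\Pi_W$ has rank at least $k$ for all $V\in\mathcal V$. By compactness, $\lambda_k(\Pi_V\Pi_W)\ge C^{-1}$ on $\mathcal V$ for some $C$.

Now $P\succeq\lambda_h(P)\Pi_{V(P)}$ and $A\succeq\lambda_h(A)\Pi_W$. The eigenvalues of a product of two positive semidefinite matrices are monotone in each factor, so the left inequality of (7) follows. The right inequality follows from the same argument for $P^{-1}$, $A^{-1}$ and the last columns of $U$. Only finitely many sets of positive codimension have been excluded, which proves the claim.

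Give $A$ exactly $g$ distinct eigenvalues, each of multiplicity $2t+1$, assigning any remaining dimensions to the smallest. Space these $g$ values as in Section 4.1, with $n=g-m$. Let $k<k'$ be the $(t+1)$-th indices of two consecutive groups. Then $k+t<k'-t$, so (7) gives
$$\frac{\lambda_k(PA)}{\lambda_{k'}(PA)}\ge C^{-2}\,\frac{\lambda_k(A)}{\lambda_{k'}(A)} .$$
Thus, for large $\kappa$, the spectrum of $PA$ contains an $(R,n,m)$-spread sequence, with $R^n$ a constant multiple of $\kappa$. Proposition 5 gives part 1.

For part 2, use the same matrix with $m=1$ and put $P=-\mathbb EN(A)$. Then $\lambda_1(PA)/\lambda_d(PA)\ge c\kappa$. By (2) and triangularization, each eigenvalue of $PA$ is the value at $1$ of a monic polynomial of degree $p$ with roots in $|z|\le\rho$. It therefore lies in $[(1-\rho)^p,2^p]$, and part 2 follows. $\blacksquare$

### A.5 Proof of Theorem 8

Put $\Lambda=\ln\kappa\ge1$. For a $(p,1)$-admissible $\ell$, let $\psi(z)=\ell(z,L)/\ell(z,\mu)$. Then
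$$\ell(z,\eta)=\ell(z,\mu)\,\frac{(\eta-\mu)\psi(z)+L-\eta}{L-\mu}.\tag8$$

**Part 1.** We use the hyperbolic density $\omega_\Omega$ of curvature $-1$ on a domain $\Omega$ (Ahlfors, 1973, Chapter 1). It satisfies $\Delta\ln\omega_\Omega=\omega_\Omega^2$ and tends to infinity at finite isolated boundary points. Holomorphic maps do not increase hyperbolic length. The comparison of densities below follows the proof of Ahlfors' lemma.

*The hard matrix.* Let $0<h\le\frac12$. Let $X$ be the least multiple of $h$ with $X\ge\Lambda/2+6\ln(1/h)$, and let $Z=h\mathbb Z\cap[-X,X]$. Let the spectrum of $A$ consist of $\mu$, $L$ and the numbers $\sigma$ defined by
$$\frac{L-\sigma}{\sigma-\mu}=\sqrt\kappa\,e^x,\qquad x\in Z.$$
This is possible in every dimension $d\ge2X/h+3$.

We may assume $\rho>0$, since the argument applies to any upper bound on the root radius that is less than one. The function $\psi$ is holomorphic and has no zeros on the disc $\{|z|>\rho\}\cup\{\infty\}$. It satisfies $\psi(\infty)=1$ and $\psi(1)=\kappa$. By (8), $F=\ln\psi-\Lambda/2$ maps this disc into
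$$\Omega=\mathbb C\setminus\{x\pm\mathrm i\pi:x\in Z\}.$$
The segment $[1,\infty]$ has hyperbolic length $\ln\frac{1+\rho}{1-\rho}$. On it, $F$ is real and runs from $\Lambda/2$ to $-\Lambda/2$. Hence
$$\ln\frac{1+\rho}{1-\rho}\ge\int_{-\Lambda/2}^{\Lambda/2}\omega_\Omega(x)\,dx.\tag9$$

*Bounding the density.* Let $c_0>0$ be the minimum of $\omega_{\mathbb C\setminus\{0,1\}}$ on $(0,1)$. On a segment of length $r$ joining two omitted points, $\omega_\Omega\ge c_0/r$. On the rectangle $Q=\{x+\mathrm iy:|x|\le X,\ |y|\le\pi\}$, this gives $\omega_\Omega\ge c_0/h$ along the horizontal sides and $\omega_\Omega\ge c_0/(2\pi)$ along the vertical sides.

Let $b=h/(2c_0)$. The strip $|y|<\pi(1+b)$ has density
$$\omega_*(y)=\Big(2(1+b)\cos\frac y{2(1+b)}\Big)^{-1}.$$
Since $\cos\frac\pi{2(1+b)}\ge\frac b{1+b}$, we have $\omega_*\le c_0/h$ on $Q$. So $v=\ln(\omega_*/\omega_\Omega)$ is at most $0$ on the horizontal sides and at most $M=\ln(2\pi/h)$ on the vertical sides. It tends to $-\infty$ at the omitted points. Moreover, $\Delta v=\omega_*^2-\omega_\Omega^2>0$ wherever $v>0$.

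The function
$$H=2M\,\frac{\cosh(x/3)\cos(y/3)}{\cosh(X/3)}$$
is harmonic and positive on $Q$, and it dominates $v$ on $\partial Q$. At a positive interior maximum of $v-H$ we would have $\Delta(v-H)>0$, which is impossible. Thus $v\le H$ on $Q$.

On the real interval $[-\Lambda/2,\Lambda/2]$ this gives $v\le4Mh^2$, and therefore
$$\omega_\Omega\ge\frac{e^{-4Mh^2}}{2(1+b)}\ge\frac12-C_1h$$
for an absolute constant $C_1\ge1$. Take $h=\tau/(C_1\Lambda)$. Then (9) yields $\frac{1+\rho}{1-\rho}\ge e^{-\tau}\sqrt\kappa$, and $2X/h+3=O(\tau^{-1}\Lambda\ln(\kappa/\tau))$.

**Part 2.** Now let $Z$ consist of $0$ and the numbers $\ln\frac{L-\sigma}{\sigma-\mu}$, where $\sigma$ ranges over the eigenvalues of $A$ in $(\mu,L)$. Let $\Omega$ be the plane with the rays $\{x+\mathrm iy:x\in Z,\ |y|\ge\pi\}$ removed. This domain is simply connected and symmetric about $\mathbb R$. By the Riemann mapping theorem, there is a conformal map $\Phi$ of $\Omega$ onto the strip $|y|<\pi$ which fixes $0$ and maps $\mathbb R$ increasingly onto $\mathbb R$.

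*Estimating $\Phi(\Lambda)$.* The function $v=\pi-\operatorname{Im}\Phi$ is positive and harmonic on the upper half of $\Omega$. On the strip $0<y<\pi$, the bounded harmonic function $y-\operatorname{Im}\Phi$ vanishes on the lower edge. On the upper edge it equals $v$, except at finitely many points. It is therefore the Poisson integral of these boundary values. In particular $v\ge\pi-y$ on this strip, and differentiating at $y=0$ gives
$$1-\Phi'(x)=\int_{\mathbb R}\frac{v(\xi+\mathrm i\pi)}{2\pi(1+\cosh(x-\xi))}\,d\xi.\tag{10}$$

Let $r=\Lambda/(4(d+1+\Lambda))$. The points $\xi\in[0,\Lambda]$ at distance more than $r$ from $Z$ form a set of measure at least $\Lambda/2$. For such $\xi$, the closed disc of radius $r$ about $\xi+\mathrm i\pi$ lies in the upper half of $\Omega$. Averaging $v\ge\max\{\pi-y,0\}$ over its boundary gives $v(\xi+\mathrm i\pi)\ge r/\pi$.

Integrate (10) over $x\in[0,\Lambda]$. Since $\Lambda\ge1$, the integral of the kernel is bounded below by an absolute constant for each $\xi\in[0,\Lambda]$. We obtain
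$$\Phi(\Lambda)\le\Lambda-\frac{c_1\Lambda^2}{d+\Lambda}\tag{11}$$
for an absolute constant $c_1>0$.

*The algorithm.* Define $\rho_0\in(0,1)$ by $\frac{1+\rho_0}{1-\rho_0}=e^{\Phi(\Lambda)/2}$, and put
$$\psi(z)=\exp\Phi^{-1}\Big(2\ln\frac{z+\rho_0}{z-\rho_0}\Big),\qquad|z|>\rho_0 .$$
Then $\psi(\infty)=1$, $\psi(1)=\kappa$, and $\psi$ omits $0$ and every $-e^x$ with $x\in Z$.

Fix $\rho_1\in(\rho_0,1)$. Truncate the real power series of $\psi$ in $1/z$ at degree $p$, and add a multiple of $1/z$ to restore the value $\kappa$ at $z=1$. The resulting $\psi_p$ converges to $\psi$ uniformly on $\{|z|\ge\rho_1\}\cup\{\infty\}$. For large $p$, it therefore omits the same values there. The polynomial
$$\ell(z,\eta)=z^p\,\frac{(\eta-\mu)\psi_p(z)+L-\eta}{L-\mu}$$
is $(p,1)$-admissible and satisfies $\ell(1,\eta)=\eta/\mu$. At the eigenvalues of $A$ it has no roots in $|z|\ge\rho_1$. As in Section 5, it defines a consistent algorithm with linear coefficient matrices and $\rho\le\rho_1$. Taking $\rho_1$ close to $\rho_0$ and using (11) completes the proof. $\blacksquare$

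### A.6 Proof of Lemma 9

We first prescribe the approximate sizes of the roots. We then interpolate the corresponding coefficients, and finally make the roots real.

*Sizes of the roots.* Put $n=d-m$, $\gamma=\gamma_n(q)$ and $R_i=\sigma_i/\sigma_{i-1}$. Let $k_1,\dots,k_n$ attain $\gamma$, so that $\sum(k_i-1)=q-1$. Put $\tau_0=1$ and $\tau_i=\prod_{l\le i}R_l^{1/k_l}$. Over the $n$ cyclic shifts of $(k_i)$, the geometric mean of $\tau_n$ is $(\sigma_n/\sigma_0)^\gamma$. We may therefore assume $\tau_n\le(\sigma_n/\sigma_0)^\gamma$.

Let $J_0=1$ and $J_i=J_{i-1}+k_i-1$, so that $J_n=q$. The block $I_i=\{J_{i-1},\dots,J_i\}$ has $k_i$ elements. For $1\le j\le q$, the indices $i$ with $j\in I_i$ form a nonempty interval $[i_-(j),i_+(j)]$, whose endpoints are nondecreasing in $j$.

For $0\le i\le n$, set $v_j(i)=\tau_{i'}$, where $i'$ is the point of $[i_-(j)-1,i_+(j)]$ nearest to $i$. For $i>n$, set $v_j(i)=v_j(n)(\sigma_i/\sigma_n)^{1/q}$. Since $\gamma\ge1/q$,
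$$1\le v_1(i)\le\dots\le v_q(i)\le\kappa^\gamma .\tag{12}$$
For $i\le n$, passing from $i-1$ to $i$ multiplies $v_j$ by $R_i^{1/k_i}$ if $j\in I_i$, and leaves it unchanged otherwise.

*Interpolating the coefficients.* Let $e_j(i)=\prod_{l>j}v_l(i)$. Then $e_q=1$, and $e_0(i)$ is proportional to $\sigma_i$. Put $b_q=1$ and $b_0(\eta)=\eta\,e_0(0)/\sigma_0$.

Fix $0<j<q$. The sequence $e_j(i)$ is nondecreasing in $i$, and $e_j(i)/\sigma_i$ is nonincreasing. Let $i^*$ be the index with $J_{i^*-1}\le j<J_{i^*}$. Then $e_j(i)$ is constant for $i<i^*$, and $e_j(i)/\sigma_i$ is constant for $i^*\le i\le n$. Hence $e_j(i)=\max\{e_j(0),\sigma_ie_j(n)/\sigma_n\}$ for $i\le n$, and the affine function
$$b_j(\eta)=e_j(0)+\eta\,e_j(n)/\sigma_n$$
satisfies $1\le b_j(\sigma_i)/e_j(i)\le2$ for $i\le n$.

For $t=n+1,\dots,d-1$ in turn, replace $b_j(\eta)$ by
$$\Big(1-\frac\eta{\sigma_t}\Big)b_j(\eta)+\frac\eta{\sigma_t}\,e_j(t).$$
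The new polynomial equals $e_j(t)$ at $\sigma_t$. For $i<t$ and $x=\sigma_i/\sigma_t$, the ratio $b_j(\sigma_i)/e_j(i)$ is multiplied by $1-x$ and then increased by $xe_j(t)/e_j(i)\in[x,1]$. It thus stays at least $1$ and grows by at most $1$. After these $m-1$ replacements, $\deg b_j\le m$ and
$$1\le b_j(\sigma_i)/e_j(i)\le m+1\qquad\text{for all }i,j.\tag{13}$$

*Making the roots real.* Let $M=3m+3$ and $\tilde b_j=M^{-j^2}b_j$. By (13), at $\sigma_i$ the ratio $\tilde b_{j-1}/\tilde b_j$ is within a factor $m+1$ of $M^{2j-1}v_j(i)$. Together with (12), this gives $\tilde b_j^2\ge9\,\tilde b_{j-1}\tilde b_{j+1}$.

A polynomial with positive coefficients that satisfy $\tilde b_j^2>4\tilde b_{j-1}\tilde b_{j+1}$ for all $0<j<q$ has only real roots (Kurtz, 1992). So $\sum_j\tilde b_j(\sigma_i)u^j$ has negative roots $-\theta_1,\dots,-\theta_q$. By Vieta's formulas,
$$\sum_l\theta_l^{-1}=\frac{\tilde b_1}{\tilde b_0}\le1,\qquad\sum_l\theta_l=\frac{\tilde b_{q-1}}{\tilde b_q}\le M^{2q}\kappa^\gamma=K .$$
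Thus every $\theta_l$ lies in $[1,K]$. The polynomial $B(u,\eta)=M^{q^2}K^{-q}\sum_j\tilde b_j(\eta)(Ku)^j$ has all the required properties. $\blacksquare$
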